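# On Repeated Leaky Private Information Retrieval with Side Information: Asymptotically Tight Download–Leakage Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single leaky private retrieval among $K$ messages, $M$ messages of side information reduce the leakage ratio exponent to $\mathcal O(\log\frac{K}{M+1})$. This paper determines how much of that gain survives over $T$ successive retrievals from $N$ non-colluding servers. We assume zero-error decoding, queries independent of the message contents, fixed $N$, and $M+T=o(K)$. Under per-request differential privacy, the optimal exponent at any fixed download cost $D\in(1,\frac N{N-1})$ is $\ln\frac{KT}{M+T}+\mathcal O(1)$. For $1\ll T\ll M$, the optimal download cost is $1+\big(N-1+\frac{NM(e^\varepsilon-1)}{KT}\big)^{-1}+o(1)$. When the side information may be arbitrarily coded, we find the optimal cost up to $o(1)$ for every ratio $M/T$. Finally, for uncoded side information and $T\gg\ln K$, we determine the optimal leakage of the whole session up to a factor $1+o(1)$. The converses cover nonlinear schemes and users who store everything they download.

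## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user fetch one of $K$ messages from $N$ non-colluding replicated servers while hiding its index from each server. Its efficiency is measured by the *download cost*, the number of downloaded symbols per desired symbol. Sun and Jafar [2] proved that the optimal cost is $1+N^{-1}+\dots+N^{-(K-1)}$, which tends to $\frac N{N-1}$ as $K$ grows.

One way to lower this cost is to use *side information*, namely $M$ messages that the user already holds and whose indices the servers do not know [3]–[5]. Another is to relax perfect privacy to $\varepsilon$-differential privacy [6]–[8], which gives leaky PIR (L-PIR). Zhao *et al.* [8] achieved the cost

$$
\mathsf D_0(\varepsilon)=1+\frac1{N-1}\Big(1-\frac1{(1+(N-1)e^{-\varepsilon})^{K-1}}\Big).\tag{1}
$$

Huangfu and Bai [9] combined the two approaches. With $g=\frac K{M+1}$, their leaky $W$-private scheme has cost

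$$
1+\frac1{N-1}\bigg(1-\frac1{\sum_{k=0}^{\lceil g\rceil-1}\binom{g-1}{k}(N-1)^ke^{-k\varepsilon}}\bigg).\tag{2}
$$

At a fixed cost, this lowers the leakage ratio exponent $\varepsilon$ from $\mathcal O(\log K)$ to $\mathcal O(\log g)$.

These are achievability results for one retrieval, whereas a user who keeps a cache will normally make many. The gain in (2) comes from hiding the demand among cached messages, so each query partly exposes the cache. Standard composition theorems do not apply, because all retrievals share this secret. The stronger $(W,S)$-privacy of [9] protects the cache, but its stated exponent is again $\mathcal O(\log K)$. On the other hand, repetition creates a resource, since every answer can be stored and reused. The value of side information over a session therefore cannot be read off from (2).

The closest work on sessions is [10] and [11]. Kazemi *et al.* [10] introduced online PIR with side information, for one server, no leakage, and scalar-linear schemes. Patel, Persiano and Yeo [11] studied differential privacy for request sequences, and proved order-wise bounds on the number of records accessed in the balls-and-bins model. Neither work determines the download cost of leaky multi-server retrieval. Even for one retrieval, the L-PIR lower bound of [7] does not force $\varepsilon$ to grow with $K$.

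**Contribution.** We study $T$ online, zero-error retrievals with queries independent of the message contents. For fixed $N$ and $M+T=o(K)$, we prove the following, each with a matching converse.

- **Download cost.** Under per-request privacy and for $1\ll T\ll M$, we give the asymptotically optimal cost in closed form (Theorem 1). It is attained by a new scheme that recycles decoy answers.
- **Scaling law.** At a fixed cost in $(1,\frac N{N-1})$, the optimal per-request exponent is $\ln\frac{KT}{M+T}+\mathcal O(1)$ (Theorem 2). Side information is thus used up by repeated retrieval.
- **Coded caches.** Asymptotically, an optimally coded cache removes the overhead of $NM$ retrievals, and (1) is optimal for the rest (Theorem 3).
- **Session leakage.** For an uncoded cache and $T\gg\ln K$, we determine the optimal total leakage at such a fixed cost, including its leading constant (Theorem 4).

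Masking a demand with a known subset sum goes back to [1], and reusing one server's answer at the others is central to [2]. Sparse queries appear in [6], and stored subset sums serve as hints in [12]. Our main converse combines the interference argument of [2] with the principal partition of a polymatroid [13] and the monotonicity of submodular minimizers [14]. The only PIR result used without proof is the achievability of (1).

## II. Model and Preliminaries

We write $[K]=\{1,\dots,K\}$, $U^c=[K]\setminus U$, $X_U=(X_i)_{i\in U}$ and $x_+=\max\{x,0\}$. The symbol $\triangle$ denotes symmetric difference.

### A. Problem Formulation

Each of $N\ge2$ servers stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F^L$ for a finite field $\mathbb F$. Entropy is normalized so that $H(X_i)=1$. The user has a private random key $F$, independent of the messages, and side information $Z$ of one of two kinds.

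- **Uncoded:** $Z=X_S$, where $S$ is a uniformly random $M$-subset of $[K]$, regarded as part of $F$.
- **Coded:** $Z\in\mathbb F^{ML}$ is any function of $(F,X_{[K]})$ chosen by the designer. This includes the uncoded case.

A demand sequence $w=(w_1,\dots,w_T)\in[K]^T$ is chosen independently of $F$ and the messages, and is revealed to the user one entry per round. In round $t$, the user sends server $n$ a query $Q_{n,t}$ determined by $(F,w_{1:t})$. The answer $A_{n,t}$ is any function of $Q_{n,1:t}$ and the messages. Its length is determined by $Q_{n,1:t}$ and may be zero. By the end of round $t$, the user must recover $X_{w_t}$ without error from $F$, $w_{1:t}$, $Z$ and all answers so far.

The download cost is the maximum over $w$ of the expected total answer length, divided by $LT$.

### B. Leaky Privacy

Let $Q_n=Q_{n,1:T}$. A scheme is *$\varepsilon$-leaky per request* if

$$
\Pr[Q_n=q\mid w]\le e^{\varepsilon}\Pr[Q_n=q\mid w']\tag{3}
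$$

for all $n$, all $q$, and all $w,w'$ differing in one position. It is *$\varepsilon$-leaky per session* if (3) holds for all $w,w'$. These are the event-level and user-level forms of differential privacy [11], [15]. The probabilities include the randomness of $S$.

For $T=1$ and uncoded side information, (3) is the leaky $W$-privacy of [9], with two differences. Our cache is drawn independently of the demand, so it contains the demand with probability $M/K$. Also, our queries do not depend on message contents, as is true of the schemes in [9].

Let $\mathsf D^{\rm u}(\varepsilon)$ and $\mathsf D^{\rm c}(\varepsilon)$ be the infimal costs under per-request privacy, over all schemes and all $L$, in the uncoded and coded cases. By [8, Theorem 2], for every $\varepsilon\ge0$ there is an $\varepsilon$-leaky single-retrieval scheme with $L=N-1$, no side information, and cost (1). Running it independently in each round gives

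$$
\mathsf D^{\rm c}(\varepsilon)\le\mathsf D^{\rm u}(\varepsilon)\le\mathsf D_0(\varepsilon)\le\tfrac N{N-1}.
$$

## III. Main Results

In asymptotic statements, $N$ is fixed, $K\to\infty$, and $M\ge0$ and $T\ge1$ depend on $K$. Put

$$
\eta=\sqrt{\frac{M+T}{K}},\qquad \Lambda(x)=1+\frac1{N-1+Nx}.
$$

For a target cost $D\in(1,\frac N{N-1})$, put $\gamma=1-(N-1)(D-1)\in(0,1)$.

**Theorem 1.** *(a) For all $N,K,M,T$ and $\varepsilon\ge0$,*

$$
\mathsf D^{\rm u}(\varepsilon)\ge\Lambda\Big(\frac{(M+T)(e^\varepsilon-1)}{KT}\Big)-14\eta.\tag{4}
$$

*(b) If $T\to\infty$, $T=o(M)$ and $M=o(K)$, then uniformly in $\varepsilon\ge0$,*

$$
\mathsf D^{\rm u}(\varepsilon)=\Lambda\Big(\frac{M(e^\varepsilon-1)}{KT}\Big)+o(1).\tag{5}
$$

Let $\kappa=\frac{M(e^\varepsilon-1)}{KT}$. A natural benchmark divides the cache evenly among the rounds. For fixed $\kappa>0$, evaluating (2) with $M/T$ side messages gives $1+\frac{1-e^{-(N-1)/\kappa}}{N-1}$ in the limit. As $\kappa\to0$, the benchmark's saving over $\frac N{N-1}$ is exponentially small in $1/\kappa$, while the optimal saving is linear in $\kappa$. For $N=2$ and $\kappa=\frac14$, the two costs are about $1.98$ and $1.67$.

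**Theorem 2.** *Fix $D\in(1,\frac N{N-1})$ and let $M+T=o(K)$. With uncoded side information, the infimal per-request exponent of schemes with cost at most $D$ is*

$$
\varepsilon^*=\ln\frac{KT}{M+T}+\mathcal O(1),
$$

*where the implied constant depends only on $N$ and $D$. If also $T\to\infty$ and $T=o(M)$, then*

$$
\varepsilon^*=\ln\frac{KT}{M}+\ln\frac{\gamma}{N(D-1)}+o(1).
$$

Thus, at the level of the scaling law, the equivalent number of messages $\frac K{M+1}$ of [9] becomes $\frac K{M/T+1}$. Theorem 2 is proved in Appendix A.

**Theorem 3.** *If $M+T=o(K)$, then uniformly in $\varepsilon\ge0$,*

$$
\mathsf D^{\rm c}(\varepsilon)=1+\Big(1-\frac{NM}{T}\Big)_+\big(\mathsf D_0(\varepsilon)-1\big)+o(1).\tag{6}
$$

*In particular, if also $M=o(T)$, then $\mathsf D^{\rm u}(\varepsilon)=\mathsf D_0(\varepsilon)+o(1)$.*

**Theorem 4.** *Fix $D\in(1,\frac N{N-1})$, and let $M+T=o(K)$ and $T/\ln K\to\infty$. With uncoded side information, the infimal per-session exponent of schemes with cost at most $D$ is*

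$$
(1+o(1))\,\frac{\gamma}{N}\,T\ln\frac{KT}{M+T}.
$$

Applying the per-request guarantee once for each round gives the session exponent $T\varepsilon^*$. The optimum is smaller by the factor $\gamma/N$.

## IV. The Achievability Proof

### A. General Construction

For $B\subseteq[K]$, write $X(B)=\sum_{i\in B}X_i$. A server that receives the query $B$ returns $X(B)$, at cost one. Call $B$ a *mask* if the user knows $X(B)$. Since $X(B\triangle\{v\})-X(B)=\pm X_v$, a mask lets the user retrieve $X_v$ with the single query $B\triangle\{v\}$.

Fix an integer $0\le j\le K/2$. Let $P_v$ be the law of $B\triangle\{v\}$ for a uniform $j$-subset $B$, and let $\bar P=\frac1K\sum_vP_v$. Then $P_v(C)$ equals $\binom Kj^{-1}$ if $|C\triangle\{v\}|=j$, and is zero otherwise. This condition holds for $j+1$ values of $v$ if $|C|=j+1$, for $K-j+1$ values if $|C|=j-1$, and for none otherwise. Hence

$$
P_v(C)\le\frac K{j+1}\,\bar P(C).\tag{7}
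$$

The user can generate inside $S$ any collection of independent uniform subsets of $[K]$ whose prescribed sizes sum to at most $M$. To see this, draw the subsets first and extend their union uniformly at random to size $M$. By symmetry, the resulting set is uniform. The user samples the subsets from their conditional law given that this set is $S$.

### B. The Per-Request Scheme

Choose $d\in(0,1]$ and an integer $J\ge0$ with $Jj+T\le M$. Inside $S$, the user generates mutually independent uniform $j$-subsets $B_1,\dots,B_J$, called *blocks*, and uniform indices $s_1,\dots,s_T$. For each server, the user keeps a queue of masks, initially empty.

A private *schedule* assigns to each round a primary server and, possibly, a different decoy server. Round $t$ proceeds as follows.

- **Decoy round.** Draw a fresh uniform $j$-subset $C_t$. Send $C_t\triangle\{s_t\}$ to the decoy server. Since $X_{s_t}$ is known, the answer makes $C_t$ a mask. Send $C_t\triangle\{w_t\}$ to the primary server, and add $C_t$ to the queues of the other $N-2$ servers.
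- **Plain round.** Remove a mask $B$ from the primary server's queue. If that queue is empty, let $B$ be the first block not yet used at this server. Send $B\triangle\{w_t\}$ to the primary server.

Each demand is decoded in its own round, and no mask is used twice at the same server. The following example with $N=3$ serves four demands with five answers and one block.

| Round | Type | Server 1 | Server 2 | Server 3 |
|---|---|---|---|---|
| 1 | plain | $B_1\triangle\{w_1\}$ | – | – |
| 2 | decoy | $C_2\triangle\{s_2\}$ | $C_2\triangle\{w_2\}$ | – |
| 3 | plain | – | – | $C_2\triangle\{w_3\}$ |
| 4 | plain | – | $B_1\triangle\{w_4\}$ | – |

Set $\xi_{n,t}=1$ if round $t$ is plain with primary server $n$. Set $\xi_{n,t}=-1$ if it is a decoy round not involving $n$, and $\xi_{n,t}=0$ otherwise. Server $n$ needs $\max_{0\le t\le T}\sum_{t'\le t}\xi_{n,t'}$ blocks. Call a schedule *feasible* if this is at most $J$ for every $n$.

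Consider the distribution in which rounds are independent, the primary server is uniform, and with probability $d$ a decoy is chosen uniformly among the other servers. Let $\mathcal E$ be the event of feasibility. It has positive probability, since a schedule of only decoy rounds is feasible. The user draws the schedule in advance from this distribution *conditioned on $\mathcal E$*.

**Lemma 1.** *This scheme is $\varepsilon$-leaky per request whenever $e^\varepsilon-1\ge\frac K{d(j+1)}$.*

*Proof.* See Appendix B. ∎

The download cost is at most

$$
1+\frac d{\Pr[\mathcal E]}.\tag{8}
$$

We now prove the upper bound in (5). Both $\mathsf D^{\rm u}$ and $\Lambda$ are nonincreasing in $\kappa$, the function $\Lambda$ extends continuously to $[0,\infty]$, and $\mathsf D^{\rm u}\le\Lambda(0)$. By passing to a finite grid, it suffices to treat a fixed $\kappa\in(0,\infty)$.

Fix $d$ with $\Lambda(\kappa)-1<d<\frac1{N-1}$, and take

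$$
j=\Big\lfloor\frac M{d\kappa T}\Big\rfloor,\qquad J=\Big\lfloor\frac{M-T}j\Big\rfloor=(1+o(1))\,d\kappa T.
$$

The condition of Lemma 1 holds. Before conditioning, the variables $\xi_{n,t}$ are bounded and independent across rounds, with mean

$$
\frac{1-d}N-\frac{d(N-2)}N=\frac{1-(N-1)d}N\in(0,d\kappa).
$$

Kolmogorov's maximal inequality gives $\Pr[\mathcal E]\to1$. By (8), the cost is at most $1+d+o(1)$. Letting $d\downarrow\Lambda(\kappa)-1$ proves the bound.

### C. The Scheme with Coded Side Information

Let $Z=(X(B_1),\dots,X(B_M))$, where the $B_i$ are independent and uniform over all subsets of $[K]$. In each of the first $\min\{T,NM\}$ rounds, take an unused pair $(i,n)$ in a fixed order and send $B_i\triangle\{w_t\}$ to server $n$. These rounds cost one each and leak nothing, because each server sees independent uniform subsets.

In the remaining rounds, use independent copies of the scheme attaining (1). This gives the upper bound in (6).

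### D. The Per-Session Scheme

Fix $\gamma'\in(\gamma,1)$. For large $K$, choose disjoint sets of rounds $I_1,\dots,I_N$, each of size $T_1=\lceil\gamma'T/N\rceil$. Generate independent blocks $B_1,\dots,B_T$ of size $j=\lfloor M/T\rfloor$ inside $S$.

With probability $1-K^{-2}$, the user acts *normally*. In a round $t\in I_n$, it sends $B_t\triangle\{w_t\}$ to server $n$. In all remaining rounds it uses the scheme attaining $\mathsf D_0(0)$.

With probability $K^{-2}$, the user downloads the whole database from one uniformly chosen server in round 1. It sends the other servers normal queries for an independent, uniform, fake demand sequence.

The cost is at most $1+\frac{1-\gamma'}{N-1}+\frac1K$, which is below $D$ for large $K$. A request for the whole database has a probability independent of $w$. Any other view of server $n$, with queries $(C_t)_{t\in I_n}$, has probability

$$
(1-K^{-2})\prod_{t\in I_n}P_{w_t}(C_t)+\frac{N-1}{NK^2}\prod_{t\in I_n}\bar P(C_t)
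$$

times a factor independent of $w$. By (7), all likelihood ratios are at most $1+2K^2\big(\frac K{j+1}\big)^{T_1}$.

We have $j+1\ge\frac{M+T}{2T}$ and $\ln K=o(T)$. Taking logarithms and letting $\gamma'\downarrow\gamma$ gives the upper bound in Theorem 4.

## V. The Converse Proof

In this section, $D$ denotes the cost of an arbitrary scheme. We may assume $D\le2$.

### A. Rank Functions and Decodability

For a function $Y$ of the messages, define $h_Y(U)=H(Y\mid X_{U^c})$. For any set function $h$, write $h(B\mid U)=h(U\cup B)-h(U)$, omitting braces for singletons. Independence of the messages gives

$$
h_Y(B\mid U)=|B\setminus U|-H\big(X_{B\setminus U}\mid Y,X_{(U\cup B)^c}\big).\tag{9}
$$

Three consequences will be used throughout.

- We have $0\le h_Y(B\mid U)\le|B\setminus U|$.
- The increment $h_Y(B\mid U)$ is nonincreasing in $U$, so $h_Y$ is submodular.
- Replacing $Y$ by a function of $Y$ cannot increase any increment.

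If $v_1,\dots,v_{k+1}$ are exchangeable random indices, then

$$
\mathbb E\,h_Y(v_{k+1}\mid\{v_1,\dots,v_k\})\le\frac{H(Y)}{k+1}.\tag{10}
$$

Indeed, the $k+1$ successive expected increments sum to at most $H(Y)$, and the last is the smallest.

Fix $F$ and $w$, so that $Z$ and all answers are functions of the messages. Let $A$ be the collection of all answers, and define

$$
g_{n,t}=h_{A_{n,1:t}},\qquad g_n=g_{n,T},\qquad f_{n,t}=g_{n,t}-g_{n,t-1},
$$

with $g_{n,0}=0$. The function $f_{n,t}(U)=H(A_{n,t}\mid A_{n,1:t-1},X_{U^c})$ is nonnegative and nondecreasing in $U$. Both $f_{n,t}$ and $g_{n,t}$ are determined by $Q_{n,1:t}$. Under any distribution of the demands, $\sum_n\mathbb E\,g_n([K])\le DT$.

Let $\mathcal W_t=\{w_t,\dots,w_T\}$, $\mathcal W_{T+1}=\varnothing$ and $\mathcal W=\mathcal W_1$.

**Lemma 2.** *For every $U$ disjoint from $\mathcal W$,*

$$
\sum_{n,t}f_{n,t}(U\cup\mathcal W_t)\ge|\mathcal W|+h_{(A,Z)}(U)-h_Z(U\cup\mathcal W).\tag{11}
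$$

*Proof.* Correctness and (9) give $h_{(A,Z)}(\mathcal W\mid U)=|\mathcal W|$. The right side of (11) therefore equals $H(A\mid Z,X_{(U\cup\mathcal W)^c})$. Expand this entropy round by round. In round $t$, the conditioning determines all earlier demanded messages, and hence $X_{(U\cup\mathcal W_t)^c}$. The $t$-th term is thus at most $\sum_nf_{n,t}(U\cup\mathcal W_t)$. ∎

### B. Uncoded Side Information

The plan is to separate each server's answers into layers according to the number of messages mixed per unit of download. Dense layers are decodable only at rate $\frac{N-1}N$. Sparse layers involve few messages, so privacy limits the chance that they involve the demand.

Take the demands independent and uniform. Let $R$ be the set formed by $\lfloor T/\eta\rfloor$ further independent uniform indices. For $\ell\ge0$, define

$$
V_n(\ell)=\text{the largest minimizer of }\ \ell\,g_n(V)-|V|\ \text{ over }R\subseteq V\subseteq[K].
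$$

This set exists because minimizers of a submodular function are closed under union. It depends only on $(Q_n,R,\ell)$. Put

$$
y_n(\ell)=\sum_tf_{n,t}\big(w_t\mid V_n(\ell)\big).
$$

**Lemma 3.** *Let $m>0$, and let $\ell$ be uniform on $[0,m]$ and independent of everything else. Every correct scheme with uncoded side information, private or not, satisfies*

$$
\sum_n\mathbb E\Big[\tfrac{N-1}N\,g_n(V_n(\ell))+y_n(\ell)\Big]\ge T\big(1-(2+D)\eta\big)-\frac{M+T}m.\tag{12}
$$

*Moreover, $V_n(\ell)$ is nonincreasing in $\ell$.*

*Proof.* See Appendix C. ∎

Fix $n$, $Q_n$ and $R$. As $\ell$ grows, $V_n(\ell)$ runs through a chain $[K]=V^0\supsetneq V^1\supsetneq\dots\supsetneq V^p$, changing at points $k_1<\dots<k_p$. Let $\mu_i=g_n(V^{i-1})-g_n(V^i)$. By continuity, both $V^{i-1}$ and $V^i$ are minimizers at $\ell=k_i$, so

$$
|V^{i-1}\setminus V^i|=k_i\mu_i.\tag{13}
$$

**Lemma 4.** *Let $\varphi(k)=\frac{e^\varepsilon k}{K+(e^\varepsilon-1)k}$. Under $\varepsilon$-leaky per-request privacy, for $0\le s\le p$,*

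$$
\mathbb E\Big[\sum_tf_{n,t}(w_t\mid V^s)\ \Big|\ Q_n,R\Big]\le\sum_{i\le s}\mu_i\varphi(k_i).\tag{14}
$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 1(a).* We have $g_n(V^s)=g_n([K])-\sum_{i\le s}\mu_i$ and $\Pr[\ell>k_i]=(1-k_i/m)_+$. By (14), the $n$-th term of (12), conditioned on $(Q_n,R)$, is at most

$$
\tfrac{N-1}N\,g_n([K])+\sum_i\mu_i\Big(1-\frac{k_i}m\Big)_+\Big(\varphi(k_i)-\tfrac{N-1}N\Big).
$$

Since $\sum_i\mu_i\le g_n([K])$, and the maximum below is nonnegative, (12) yields

$$
1-(2+D)\eta-\frac{M+T}{mT}\le D\Big[\tfrac{N-1}N+\max_{0\le k\le m}\Big(1-\frac km\Big)\Big(\varphi(k)-\tfrac{N-1}N\Big)\Big].\tag{15}
$$

Suppose first that $e^\varepsilon-1\ge1/\eta$. Set

$$
\lambda=\frac K{e^\varepsilon-1},\quad \rho=(N-1)\lambda,\quad \sigma=\frac{N(M+T)}T,\quad c=\frac{\sigma^2}{N\lambda},\quad m=\rho+2\sigma+c.
$$

Then $\varphi(k)\le\frac k{k+\lambda}+\eta$, so $\varphi(k)-\frac{N-1}N\le\frac{k-\rho}{N(k+\lambda)}+\eta$. Comparing coefficients verifies the identity

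$$
(m-k)(k-\rho)=c(k+\lambda)-(k-\rho-\sigma)^2.\tag{16}
$$

Hence the bracket in (15) is at most $v_0+\eta$, where $v_0=\frac{N-1+c/m}N\ge\frac12$.

Let $D_1=1+\frac\lambda{\rho+\sigma}$, which is the main term of (4). Identity (16) at $k=\rho+\sigma$ gives $D_1v_0=1-\frac\sigma{Nm}$. Therefore (15) implies

$$
(D_1-D)v_0\le(2+2D)\eta\le6\eta,
$$

and so $D\ge D_1-12\eta$.

If $e^\varepsilon-1<1/\eta$, the scheme is also $\varepsilon'$-leaky with $e^{\varepsilon'}-1=1/\eta$. The first case gives $D\ge\Lambda(\eta/T)-12\eta$. Since $|\Lambda'|\le2$, this is at least $\Lambda(0)-14\eta$, which proves (4). ∎

When $T=o(M)$, we have $\Lambda((1+T/M)\kappa)=\Lambda(\kappa)+o(1)$ uniformly in $\kappa$. Together with Section IV-B, this proves Theorem 1(b).

### C. Per-Session Privacy

Fix a small $\delta>0$ and apply Lemma 3 with $m=\frac{M+T}{\delta T}$. Monotonicity of $f_{n,t}$ gives $g_n(V_n(\ell))+y_n(\ell)\le g_n([K])$. The left side of (12) is therefore at most $\frac{N-1}NDT+\frac1N\sum_n\mathbb E\,y_n(\ell)$. Hence some server $n$ satisfies

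$$
\mathbb E\,y_n(\ell)\ge T\Big(\frac\gamma N-4\eta-\delta\Big).
$$

Put $x_t(v)=f_{n,t}(v\mid V_n(\ell))\ge0$. We have $\sum_tx_t(v)\le1$, and $x_t$ vanishes on $V_n(\ell)$. Comparing $V_n(\ell)$ with the candidate $[K]$ in its definition gives

$$
\sum_{t,v}x_t(v)\le|V_n(\ell)^c|\le m\,g_n([K]).
$$

Per-session privacy implies $I(w;Q_n,R,\ell)=I(w;Q_n)\le\varepsilon$, measured in nats. Apply the variational inequality $\mathbb E_PG\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^G$, with $P$ the posterior of $w$ given $(Q_n,R,\ell)$ and $P'$ its uniform prior. For $\theta>0$, using $e^{\theta x}\le1+e^\theta x$ on $[0,1]$, we obtain

$$
\theta\,\mathbb E\,y_n(\ell)\le\varepsilon+\mathbb E\sum_t\ln\Big(\frac1K\sum_ve^{\theta x_t(v)}\Big)\le\varepsilon+\frac{e^\theta m}{K}DT.
$$

Choose $e^\theta=K/m$, which tends to infinity. Then

$$
\varepsilon\ge T\Big(\frac\gamma N-4\eta-\delta\Big)\ln\frac{\delta KT}{M+T}-2T.
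$$

Letting $K\to\infty$ and then $\delta\to0$ completes the proof of Theorem 4. ∎

### D. Coded Side Information

Now take $w$ uniform over sequences of distinct indices. For $0\le k\le K-T$, let $U_{t,k}$ be a uniform $k$-subset of $[K]\setminus\{w_1,\dots,w_t\}$, drawn with fresh randomness. Define

$$
a(k)=\frac1T\sum_{n,t}\mathbb E\,f_{n,t}(U_{t,k}),\qquad b(k)=\frac1T\sum_{n,t}\mathbb E\,f_{n,t}(U_{t,k}\cup\{w_t\}).
$$

Every summand is nondecreasing in $k$, and $0\le b(k)\le D$.

For $k\le K-2T$, apply Lemma 2 to a uniform $k$-subset $U$ of $\mathcal W^c$. Given $(F,w_{1:t})$, the sets $U$ and $U\cup\mathcal W_{t+1}$ are uniform subsets of $\{w_1,\dots,w_t\}^c$, of sizes $k$ and $k+T-t$. The left side of (11) thus has mean at most $Tb(k+T)$.

We bound the right side in two ways. First, $h_{(A,Z)}\ge\frac1N\sum_ng_n$ and $h_Z\le M$. Second, $h_{(A,Z)}\ge h_Z$, while submodularity and (10) give $\mathbb E\,h_Z(\mathcal W\mid U)\le\frac{TM}{k+1}$. These yield

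$$
b(k+T)\ge1-\frac MT+\frac{a(k)}N,\qquad b(k+T)\ge1-\frac M{k+1}.\tag{17}
$$

For $k\ge1$, privacy gives

$$
b(k)-a(k)\le e^\varepsilon\big(b(k)-b(k-1)\big).\tag{18}
$$

To see this, fix $n$, $t$, $w_{1:t-1}$, a $(k-1)$-set $U'$ avoiding these demands, and two further distinct indices $u,v$. The quantity $f_{n,t}(v\mid U'\cup\{u\})$ is a nonnegative function of $Q_{n,1:t}$. By (3), its mean when $w_t=v$ is at most $e^\varepsilon$ times its mean when $w_t=u$. Summing over $n$ and averaging over the other choices turns these two means into $b(k)-a(k)$ and $b(k)-b(k-1)$.

Put $r=(N-1)e^{-\varepsilon}$ and $\psi(k)=N(1-\frac MT)-(N-1)b(k)$. The first inequality of (17) and (18) combine to give

$$
(1+r)\psi(k)\le\psi(k-1)+rN\big(b(k+T)-b(k)\big).\tag{19}
$$

Let $k^-=T+\lceil\eta K\rceil$, $k^+=K-2T$ and $\zeta=1-\frac{NM}T$. The second inequality of (17) gives $D\ge b(k^-)\ge1-\eta$. This proves the lower bound in (6) when $\zeta\le0$.

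Suppose $\zeta>0$. Then $\psi(k^-)\le\zeta+N\eta$ and $\psi(k^+)\ge\zeta-(N-1)(D-1)$. Iterate (19) over $k^-<k\le k^+$. The differences $b(k+T)-b(k)$ are nonnegative and sum to at most $TD$, so

$$
(N-1)(D-1)\ge\zeta\big(1-(1+r)^{-(k^+-k^-)}\big)-N\eta-2NrT.
$$

Since $k^+-k^-=(1-o(1))(K-1)$, the power differs from $(1+r)^{-(K-1)}$ by $o(1)$, uniformly in $r$.

If $r\le\frac1{\eta K}$, then $rT\le\eta$ and (6) follows. Otherwise, increase $\varepsilon$ until $r=\frac1{\eta K}$. The scheme remains private, and at this value $\mathsf D_0$ is already $\frac N{N-1}-o(1)$, so (6) follows again. This proves Theorem 3. ∎

## VI. Conclusion

For $M+T=o(K)$, repeated retrieval consumes side information: the optimal per-request exponent at a fixed nontrivial cost depends on an uncoded cache through $M/T$. We found the limiting download cost for uncoded caches when $1\ll T\ll M$ or $M=o(T)$, and for coded caches at every ratio $M/T$. We also found the leading term of the optimal session leakage for uncoded caches when $T\gg\ln K$.

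For uncoded caches with $M=\Theta(T)$, or with bounded $T$ and $M\ge1$, these results determine the exponent only up to an additive constant. The matching bounds do not cover $M+T=\Theta(K)$, colluding servers, or queries that depend on message contents.

## Appendix A: Proof of Theorem 2

The equation $\Lambda(x)=D$ has the solution $x=\frac\gamma{N(D-1)}$. Since $\eta\to0$, (4) shows that every scheme of cost at most $D$ satisfies

$$
e^\varepsilon-1\ge(1-o(1))\,\frac\gamma{N(D-1)}\cdot\frac{KT}{M+T}.
$$

For the upper bound, there are two cases.

**Case 1: $M<2T$.** Since $\mathsf D_0(\varepsilon)\le1+(K-1)e^{-\varepsilon}$, the value $e^\varepsilon=\frac K{D-1}$ is achievable without side information.

**Case 2: $M\ge2T$.** Use Section IV-B with $d=D-1$, $J=T$ and $j=\lfloor M/T\rfloor-1$. Every schedule is feasible, so the cost is at most $D$. By Lemma 1, the value $e^\varepsilon=1+\frac K{(D-1)\lfloor M/T\rfloor}$ is achievable.

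In both cases $e^\varepsilon=\mathcal O\big(\frac{KT}{M+T}\big)$, which proves the first statement. The second follows by inverting (5), since $\Lambda$ is continuous and strictly decreasing and $KT/M\to\infty$. ∎

## Appendix B: Proof of Lemma 1

Fix a server $n$. Given the schedule, its queries are built from independent uniform $j$-subsets, each used once. They are therefore independent across rounds. The query in round $t$ has law $P_{w_t}$ if $n$ is primary, and law $\bar P$ if $n$ is the decoy. Otherwise the server receives nothing.

Suppose $w$ and $w'$ differ only in round $t$. Condition on the schedule of all other rounds, whose law does not depend on the demands. Those rounds contribute the same factor to both likelihoods.

Let $\pi$ and $\pi'$ be the conditional probabilities that $n$ is the primary and the decoy server in round $t$. We claim that $\pi'\ge d\pi$. Exchanging the two roles in a decoy round changes neither its prior probability nor the vector $(\xi_{1,t},\dots,\xi_{N,t})$, so the exchange preserves feasibility.

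**Case 1: a plain round with primary server $n$ is infeasible.** The exchange gives $\pi'=\pi$.

**Case 2: it is feasible.** The $\xi$-values are nonnegative in a plain round and nonpositive in a decoy round. Hence every decoy option is feasible too, and $\pi'/\pi=(d/N)/(1/N)=d$.

The probability that server $n$ receives nothing is independent of $w_t$. For any query $C$ that can occur, (7) gives

$$
\frac{\pi P_{w_t}(C)+\pi'\bar P(C)}{\pi P_{w'_t}(C)+\pi'\bar P(C)}\le1+\frac{P_{w_t}(C)}{d\,\bar P(C)}\le1+\frac K{d(j+1)}.
$$

Averaging over the schedule of the other rounds proves (3). ∎

## Appendix C: Proof of Lemma 3

In Steps 1–3, the values of $F$, $w$ and $R$ are fixed. Let $\Gamma=S\cup\mathcal W$. Let $U(\ell)$ be the largest minimizer of $\ell\,h_A(U)-|U|$ over $R\setminus\Gamma\subseteq U\subseteq\Gamma^c$.

**Step 1: comparison of minimizers.** Write $V=V_n(\ell)$, and suppose that a set $U$ satisfies

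$$
\ell\,g_n(U\mid U\cap V)\le|U\setminus V|.\tag{20}
$$

Submodularity gives $\ell\,g_n(U\mid V)\le|U\setminus V|$. Hence $U\cup V$ is also a minimizer, and maximality of $V$ forces $U\subseteq V$.

For $\ell'>\ell$, the set $U=V_n(\ell')$ satisfies (20), by its optimality against $U\cap V$. This proves that $V_n(\ell)$ is nonincreasing.

For $U=U(\ell)$, the set $U\cap V$ is again an admissible competitor, so $\ell\,h_A(U\mid U\cap V)\le|U\setminus V|$. The increments of $g_n$ are at most those of $h_A$, so (20) holds. Thus

$$
U(\ell)\subseteq V_n(\ell)\quad\text{for every }n.
$$

**Step 2: decodability.** Since $U(\ell)$ avoids $S$, we have $h_Z(U(\ell)\cup\mathcal W)=|\mathcal W\cap S|$. Lemma 2, Step 1 and monotonicity of $f_{n,t}$ give

$$
|\mathcal W\setminus S|+h_A(U(\ell))\le\sum_{n,t}f_{n,t}(V_n(\ell)\cup\mathcal W_t).
$$

For $V=V_n(\ell)$, telescoping and submodularity give

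$$
\begin{aligned}
\sum_tf_{n,t}(V\cup\mathcal W_t)&=g_n(V)+\sum_tg_{n,t}(w_t\mid V\cup\mathcal W_{t+1})\\
&\le g_n(V)+\sum_t\big[f_{n,t}(w_t\mid V)+g_{n,t-1}(w_t\mid V)\big].
\end{aligned}
$$

Let $\Delta=\sum_{n,t}g_{n,t-1}(w_t\mid R)$. Since $R\subseteq V$, it follows that

$$
|\mathcal W\setminus S|+h_A(U(\ell))\le\sum_n\big[g_n(V_n(\ell))+y_n(\ell)\big]+\Delta.\tag{21}
$$

**Step 3: averaging the threshold.** Consider

$$
\Psi(\ell)=\min_{R\setminus\Gamma\subseteq U\subseteq\Gamma^c}\big[\ell\,h_A(U)+|\Gamma^c\setminus U|\big].
$$

This is a minimum of finitely many affine functions. It vanishes at $0$, and its derivative is $h_A(U(\ell))$ except at finitely many points. Therefore

$$
\mathbb E_\ell\,h_A(U(\ell))=\frac{\Psi(m)}m=h_A(U(m))+\frac{|\Gamma^c\setminus U(m)|}m.
$$

The same argument gives

$$
\mathbb E_\ell\,g_n(V_n(\ell))=\min_{V\supseteq R}\Big[g_n(V)+\frac{|V^c|}m\Big].
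$$

Take $V=U(m)\cup R$ in this minimum. It adds only the elements of $R\cap\Gamma$ to $U(m)$, so $g_n(V)\le h_A(U(m))+|R\cap\Gamma|$. Also $|V^c|\le|\Gamma^c\setminus U(m)|+M+T$. Hence, for every $n$,

$$
\mathbb E_\ell\,g_n(V_n(\ell))\le\mathbb E_\ell\,h_A(U(\ell))+|R\cap\Gamma|+\frac{M+T}m.\tag{22}
$$

**Step 4: the error terms.** We may assume $\eta\le1$, since (12) is trivial otherwise. Each demand lies in $S$ or repeats an earlier demand with probability at most $\eta^2$. Each draw of $R$ lies in $\Gamma$ with probability at most $\eta^2$. Thus

$$
\mathbb E|\mathcal W\setminus S|\ge T(1-\eta),\qquad \mathbb E|R\cap\Gamma|\le T\eta.
$$

Because the scheme is online, $g_{n,t-1}$ is independent of $(w_t,R)$. By (10),

$$
\mathbb E\,\Delta\le\frac{T\sum_n\mathbb E\,g_n([K])}{\lfloor T/\eta\rfloor+1}\le DT\eta.
$$

Average (22) over $n$, substitute it into the expectation of (21), and apply these three estimates. This gives (12). ∎

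## Appendix D: Proof of Lemma 4

All probabilities are conditional on $(Q_n,R)$, and we drop the subscript $n$.

The demands have independent uniform priors, and $R$ is independent of $(w,Q_n)$. By (3), any two values of $w_t$ have posterior probabilities within a factor $e^\varepsilon$. For a set $B$ of posterior mass $p_B$, this gives $p_B(K-|B|)\le e^\varepsilon|B|(1-p_B)$, that is,

$$
\Pr[w_t\in B]\le\varphi(|B|).\tag{23}
$$

The function $\varphi$ is increasing and concave on $[0,\infty)$. Let $\alpha_i+\beta_ik$ be its tangent at $k_i$, so that $\beta_1\ge\beta_2\ge\dots\ge0$. For $v\in V^{i-1}\setminus V^i$, put $\beta(v)=\beta_i$.

Fix $t$. Define $x(v)=f_t(v\mid V^s)$ and $G_i=f_t(V^i)-f_t(V^s)$ for $0\le i\le s$. Monotonicity of $f_t$ gives $G_0\ge\dots\ge G_s=0$, and also $x(v)\le G_i$ for every $v\in V^i$.

Let $G_i\le z<G_{i-1}$. The level set $B_z=\{v:x(v)>z\}$ is disjoint from $V^i$, so each of its elements has $\beta(v)\ge\beta_i$. By (23),

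$$
\Pr[w_t\in B_z]\le\alpha_i+\beta_i|B_z|\le\alpha_i+\sum_{v\in B_z}\beta(v).
$$

Integrating over $z\in[0,G_0)$ yields

$$
\mathbb E\,f_t(w_t\mid V^s)\le\sum_{i\le s}\alpha_i\big(f_t(V^{i-1})-f_t(V^i)\big)+\sum_{v\notin V^s}\beta(v)\,f_t(v\mid V^s).
$$

Now sum over $t$. The first sum becomes $\sum_{i\le s}\alpha_i\mu_i$. In the second, $\sum_tf_t(v\mid V^s)=g(v\mid V^s)\le1$, so each message is charged at most once in the whole session. By (13), the total is at most

$$
\sum_{i\le s}\big(\alpha_i\mu_i+\beta_i|V^{i-1}\setminus V^i|\big)=\sum_{i\le s}\mu_i(\alpha_i+\beta_ik_i)=\sum_{i\le s}\mu_i\varphi(k_i).
$$

This proves (14). ∎
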